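\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\degns}{\deg_{\mathrm{NS}}}
\newcommand{\degg}{\deg_{\mathrm{G}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}[2]{E^{\mathrm{#1}}_{#2}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Counting Certificates for Minimum Distance:\\ The Dual Covering Radius\\ and One-Counter Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A counting certificate for $\dmin>t$ is a Nullstellensatz refutation over the rationals in which one linear equation ties the weight of a word to a counter with range $1,\dots,t$. We ask which parameter of the code its degree measures. When every polynomial vanishing on the code is available as a generator, the answer is the covering radius $\rho$ of the dual code, within a factor of two. For every nonzero binary linear code and every $1\le t<\dmin$, the least degree in the code variables of the multiplier of the counting equation lies between $\lfloor\rho/2\rfloor$ and $\rho$. For random linear codes of fixed rate it is asymptotic to $\rho$. For a given parity-check matrix we bound the degree from below by a local covering radius divided by the maximum check degree. For fixed $t$ and bounded check degree, this is the true order for one-counter minimum-distance certificates that may use parity checks derived by Gaussian elimination of width at most their degree. It follows that a support counter alone forces linear degree on every family of positive rate and bounded check degree, while a syndrome counter alone keeps the degree bounded for fixed parameters. On projective planes, excluding words of weight one by counting takes degree between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$. These consequences answer questions of Aliasgari, Khodaiemehr and Bagheri.
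\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ower} bounds on the minimum distance assert that certain words do not exist, and so do guarantees that a low-density parity-check (LDPC) code has no small trapping sets. Aliasgari, Khodaiemehr and Bagheri~\cite{akb} treat both as cases of \emph{syndrome exclusion}. Let $H\in\F_2^{m\times n}$, and let $\Phi(S)$ be the weight of the syndrome of a set $S$ of columns. The task is to prove that no $S$ satisfies
\begin{equation}
1\le|S|\le t,\qquad \Phi(S)\le b.\label{eq:problem}
\end{equation}
For $b=0$ this is the statement $\dmin>t$. One encodes~\eqref{eq:problem} by a set $E$ of rational polynomials and accepts as proof a Nullstellensatz certificate
\begin{equation}
1=\sum_{g\in E}a_g\,g.\label{eq:ns}
\end{equation}
The least possible value of $\max_g\deg(a_gg)$ is denoted by $\degns(E)$.

It is shown in~\cite{akb} that the degree grows linearly on many LDPC families when both bounds in~\eqref{eq:problem} are expressed by counters. Those proofs rest on configurations in a particular Tanner graph, and they do not say whether the degree reflects any property of the code itself. Suppose that the parity checks cause no difficulty, so that every polynomial identity valid on the code is granted, and that only the weight is counted. The degree is then an invariant of the code. \emph{Which invariant is it?}

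One might expect an answer in terms of $t$ or $\dmin$. We show that, up to a factor of two and an additive cost for the counter's selectors, it is the covering radius of the \emph{dual} code. The multiplier of the counting equation has to agree on the code with $1/(|x|-c)$, where $|x|$ is the weight and $c$ is the value of the counter. The Fourier transform of this function is a Green's function on the coset graph of the dual code, and its degree is the radius of the support of that Green's function. The inequality $c<\dmin$ places $c$ in the spectral gap of the graph, and this forces the support to be large.

\subsection{The Earlier Results}
The paper~\cite{akb} (i)~gives certificates of degree at most $t+b+K+1$ for a \emph{local} encoding, where $K$ is logarithmic in the check degree; (ii)~proves linear lower bounds for the two-counter encoding by planting a knapsack on check-disjoint sets of columns; and (iii)~shows that on the incidence matrix of a cycle, at $(t,b)=(1,0)$, either counter alone leaves the degree at most four. Its open problems~\cite[Sec.~XI]{akb} include the behaviour of one-counter encodings on other codes, the need for the redundant support obstructions in the local encoding, the degree on projective planes, and the gap between the planted bound and the true degree. The covering radius settles the second of these and gives general results on the other three.

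\subsection{Contributions}
\begin{enumerate}
\item \emph{The covering-radius theorem} (Section~\ref{sec:cover}). Let $C$ be a binary linear code of dimension $k\ge1$, let $\rho$ be the covering radius of $C^\perp$, and let $1\le t<\dmin$. With all identities on $C$ granted, the least $x$-degree $\kappa_t(C)$ of the counting multiplier satisfies $\lfloor\rho/2\rfloor\le\kappa_t(C)\le\rho$. In the $\pm1$ basis the multiplier has at least $2^{k-1}$ terms (Theorem~\ref{thm:main}, Corollary~\ref{cor:sphere}).
\item \emph{Exact values} (Section~\ref{sec:exact}). We determine $\kappa_t$ asymptotically for random linear codes of fixed rate (Corollary~\ref{cor:random}) and give two conditions under which $\kappa_t=\rho$ (Proposition~\ref{prop:exact}).
\item \emph{A local covering radius} (Section~\ref{sec:local}). To each matrix we attach a number $r(H)\ge\rho$. Counting the support forces degree at least $r(H)/\dmax$, where $\dmax$ is the maximum check degree. For $b=0$ and a single counter, degree $4r(H)+\dmax+t+4$ suffices if checks derived by Gaussian elimination of that width may be used (Theorem~\ref{thm:local}).
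\item \emph{One-counter separations} (Section~\ref{sec:sep}). On every family of positive rate and bounded check degree, a support counter alone forces degree $\Omega(n)$, and so does the local encoding without its support obstructions (Corollary~\ref{cor:ldpc}). A syndrome counter alone gives degree at most $t+b+K+3$ on every infeasible instance (Proposition~\ref{prop:LC}).
\item \emph{Projective planes} (Section~\ref{sec:planes}). At $(t,b)=(1,0)$ the degree with a support counter is $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$, whether or not the syndrome is counted (Theorem~\ref{thm:planes}). Planting gives no bound above $2$ on these matrices.
\end{enumerate}

\subsection{Positioning and Scope}
Several tools are borrowed. Reading a multiplier as the reciprocal of a generator is the functional method of Forbes, Shpilka, Tzameret and Wigderson~\cite{fstw}. Testing an operator against the negative part of a solution is the standard nodal-domain argument~\cite{dgls}, and the use of two distant test functions comes from Nilli's proof of the Alon--Boppana bound~\cite{nilli}. Equivalence classes of monomials under narrow parity derivations appear in~\cite{grigoriev,bsi,schoenebeck}. What we add is the identification of the degree with the covering radius, the local radius $r(H)$, and a dual functional obtained from a Dirichlet problem on those classes.

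All results concern Nullstellensatz certificates over $\Q$. The upper bounds in terms of $\rho$ and $r(H)$ need the additional parity generators named above. The lower bounds of Sections~\ref{sec:local} and~\ref{sec:sep} hold for the encodings of~\cite{akb} as they stand. They do not subsume the planted bounds: on a cycle $r(H)=1$, and yet two counters need linear degree.

\subsection{Related Work}
On the whole cube, knapsack equations need linear degree~\cite{ips}, and $1/(|x|-c)$ has degree $n$ and exponentially many terms~\cite{fstw}. Theorem~\ref{thm:main} is a counterpart for arbitrary linear codes, where no permutation symmetry is available. Kothari, O'Donnell and Schramm~\cite{kos} add a cardinality constraint with target near $n/2$ to sum-of-squares lower bounds for random constraint systems. Polynomial models of syndrome decoding over finite fields are studied in~\cite{caminata}. An earlier identification of a Nullstellensatz degree with a combinatorial parameter, the stability number of a graph, is due to De~Loera, Lee, Margulies and Onn~\cite{deloera}.

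Delsarte~\cite{delsarte} showed that $\rho$ is at most the number of nonzero weights of $C$. Friedman and Tillich~\cite{ft} and Navon and Samorodnitsky~\cite{ns} combine Dirichlet eigenvalues with the spectral gap to prove that a Hamming ball meets many cosets of $C^\perp$. We apply their inequality to a set produced by the certificate. Iceland and Samorodnitsky~\cite{is} bound the diameter of the same graph by curvature. None of these papers concerns certificates.

\section{Problem Formulation and Encodings}\label{sec:prelim}
We identify subsets of $[n]$ with vectors in $\F_2^n$, so that $S+T$ is the symmetric difference and $e_i=\{i\}$. Row $j$ of $H$ is $h_j$, with support $N(j)$ of size $d_j$, and we assume $\dmax=\max_jd_j\ge2$. The code $C=\ker H$ has dimension $k$, and $\dmin=\infty$ if $k=0$. We write $|x|=\sum_ix_i$ and
\[
\chi_S=\prod_{i\in S}(1-2x_i).
\]
On $\{0,1\}^n$ we have $\chi_S\chi_T=\chi_{S+T}$, and the $\chi_S$ with $|S|\le D$ form a basis of the functions of degree at most $D$. The space of sums $\sum_ga_gg$ with every $\deg(a_gg)\le D$ is denoted by $I_D$.

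\subsection{Five Encodings}
Let $1\le t\le n$ and $b\ge0$. Each Boolean variable $v$ comes with its axiom $v^2-v$. Following~\cite{akb}, every encoding has Boolean variables $x_i$, $u_j$, $q_{j,a}$ and the generators
\[
L_j=\sum_{i\in N(j)}x_i-u_j-2Q_j,\qquad Q_j=\sum_{a=0}^{K_j-1}2^aq_{j,a},
\]
where $K_j=\lceil\log_2(\lfloor d_j/2\rfloor+1)\rceil$. Put $K=\max_jK_j$. The \emph{support counter} has a variable $W$, Boolean selectors $y_0,\dots,y_t$ and the generators
\begin{equation}
W-|x|,\qquad \sum_\ell y_\ell-1,\qquad W-\sum_\ell\ell y_\ell,\qquad y_0.\label{eq:counter}
\end{equation}
The \emph{syndrome counter} has a variable $U$, Boolean selectors $z_0,\dots,z_b$ and the generators $U-\sum_ju_j$, $\sum_\ell z_\ell-1$ and $U-\sum_\ell\ell z_\ell$.

The \emph{local support bound} consists of the obstructions $x_T=\prod_{i\in T}x_i$ with $|T|=t+1$ and the polynomial $P_t=\sum_{|T|\le t}(-1)^{|T|}x_T$. On Boolean points,
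\begin{equation}
P_t(x)=(-1)^t\binom{|x|-1}{t}.\label{eq:Pt}
\end{equation}
The \emph{local syndrome bound} consists of the products of $b+1$ distinct variables $u_j$.

In $\E{XY}{t,b}(H)$ the letter X tells whether the support bound is counted (C) or local (L), and Y does the same for the syndrome. Thus CC and LL are the counting and local encodings of~\cite{akb}. We write $\E{PL}{t,b}(H)$ for $\E{LL}{t,b}(H)$ with the obstructions $x_T$ deleted. Each of the five systems has a common zero exactly when~\eqref{eq:problem} is feasible.

\subsection{Consequences of Small Subsystems}
The following is a form of the folklore bound in~\cite[Sec.~II]{akb}.

\begin{lemma}[Small subsystems]\label{lem:small}
Let $g_1,\dots,g_s$ of degree at most one and $p$ of degree at most $N+1$ be polynomials in the same $N$ Boolean variables. If $p$ vanishes at all common Boolean zeros of the $g_i$, then
\[
p=\sum_ia_ig_i+\sum_vb_v(v^2-v),\qquad \deg a_i\le N,\quad \deg b_v\le N-1.
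\]
\end{lemma}
\begin{IEEEproof}
Let $a_i$ be the multilinear polynomial equal to $pg_i/\sum_lg_l^2$ at the Boolean points where the denominator is nonzero, and to $0$ at the others. Then $p-\sum_ia_ig_i$ vanishes on the cube, so reduction by the Boolean axioms, which does not raise degree, takes it to zero.
\end{IEEEproof}

\subsection{The Counting Degree of a Code}
Let $E^\star_t(C)$ consist of the support counter and \emph{all} polynomials in $\Q[x]$ that vanish on $C$. No description of $C$ by equations in $x$ allows a smaller degree. For $f:C\to\Q$, let $\deg_Cf$ be the least degree of a polynomial that agrees with $f$ on $C$. For $1\le t<\dmin$ define the \emph{counting degree}
\[
\kappa_t(C)=\max_{c\in\{1,\dots,t\}}\ \deg_C\frac1{|x|-c}.
\]

\begin{lemma}[The counting multiplier]\label{lem:kappa}
The least degree in $x$ of the multiplier of $W-|x|$ in a certificate for $E^\star_t(C)$ is $\kappa_t(C)$, and
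\[
\kappa_t(C)+1\le\degns\big(E^\star_t(C)\big)\le\kappa_t(C)+t+2.
\]
\end{lemma}
\begin{IEEEproof}
In a certificate set $W=c$, $y_c=1$ and the other selectors to $0$, and restrict $x$ to $C$. Only the term containing $W-|x|$ survives, so its multiplier becomes $-1/(|x|-c)$. This gives both lower bounds.

Conversely, let $f_c$ represent $1/(|x|-c)$ on $C$ in degree at most $\kappa_t(C)$. With all sums over $1\le c\le t$,
\begin{equation}
\begin{aligned}
1={}&-\Big(\sum_cy_cf_c\Big)(W-|x|)+\sum_cy_c\big(1-f_c\cdot(|x|-c)\big)\\
&+\sum_cf_c\,y_c(W-c)+\Big(1-\sum_cy_c\Big).
\end{aligned}\label{eq:cert}
\end{equation}
Each $1-f_c\cdot(|x|-c)$ vanishes on $C$, and the last term lies in $I_1$. The polynomial $y_c(\sum_\ell\ell y_\ell-c)$ vanishes at the Boolean zeros of $\sum_\ell y_\ell-1$. Lemma~\ref{lem:small} with $N=t+1$ therefore gives $y_c(W-c)\in I_{t+2}$, without using $W-|x|$.
\end{IEEEproof}

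\section{The Covering-Radius Theorem}\label{sec:cover}

\subsection{The Coset Graph}
Let $\Gamma=\F_2^n/C^\perp$, a group of order $2^k$. The \emph{coset graph} joins each $v\in\Gamma$ to $v+e_1,\dots,v+e_n$. The distance $\|v\|$ from $0$ to $v$ is the least weight in the coset, so $\rho=\max_v\|v\|$. The restriction of $\chi_S$ to $C$ depends only on the coset $v$ of $S$, and these restrictions $\chi_v$ are the characters of $C$. Every function on $C$ thus has a unique expansion $f=\sum_v\hat f(v)\chi_v$, and
\begin{equation}
\deg_Cf=\max\{\|v\|:\hat f(v)\ne0\}\le\rho.\label{eq:degree}
\end{equation}
Since $x_i=(1-\chi_{e_i})/2$, multiplication by $|x|$ acts on the coefficients as the Laplacian
\[
(\Delta g)(v)=\frac12\sum_{i=1}^n\big(g(v)-g(v+e_i)\big).
\]
Put $\langle g,g'\rangle=\sum_vg(v)g'(v)$. For $g=\hat f$, Parseval's identity gives $\langle g,g\rangle=2^{-k}\sum_{x\in C}f(x)^2$ and $\langle g,\Delta g\rangle=2^{-k}\sum_{x\in C}|x|f(x)^2$, while $f(0)=\sum_vg(v)$. For $k\ge1$ we obtain the spectral-gap inequality
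\begin{equation}
\langle g,\Delta g\rangle\ge\dmin\Big(\langle g,g\rangle-2^{-k}\Big(\sum_vg(v)\Big)^2\Big).\label{eq:gap}
\end{equation}

\subsection{The Support of the Green's Function}
\begin{theorem}[Covering radius]\label{thm:main}
Let $C$ be a binary linear code of dimension $k\ge1$, let $\rho$ be the covering radius of $C^\perp$, and let $c$ be a rational number with $0<c<\dmin$. Write $1/(|x|-c)=\sum_vG(v)\chi_v$ on $C$. Then:
\begin{enumerate}
\item[(a)] $G(v)<0$ for at least $(1-c/\dmin)\,2^k$ cosets $v$;
\item[(b)] $\lfloor\rho/2\rfloor\le\deg_C\big(1/(|x|-c)\big)\le\rho$.
\end{enumerate}
In particular, $\lfloor\rho/2\rfloor\le\kappa_t(C)\le\rho$ for every $1\le t<\dmin$.
\end{theorem}
\begin{IEEEproof}
\emph{Step 1 (the negative part).} By definition, $(\Delta-c)G=\mathbf 1_{\{0\}}$. Evaluating at $x=0$ gives $\sum_vG(v)=-1/c<0$, so $g=\max\{-G,0\}$ is not identically zero. Let $\Omega$ be its support. For $v\in\Omega$ we have $g(v)=-G(v)$ and $g(v+e_i)\ge-G(v+e_i)$ for all $i$. Hence
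\[
(\Delta g)(v)\le-(\Delta G)(v)=c\,g(v)-\mathbf 1_{\{0\}}(v)\le c\,g(v).
\]
Multiplying by $g(v)$ and summing over $\Omega$ gives
\begin{equation}
\langle g,\Delta g\rangle\le c\,\langle g,g\rangle.\label{eq:nodal}
\end{equation}

\emph{Step 2 (its size).} The Cauchy--Schwarz inequality gives $(\sum_vg(v))^2\le|\Omega|\langle g,g\rangle$. Together with~\eqref{eq:gap} and~\eqref{eq:nodal} this yields $c\ge\dmin(1-2^{-k}|\Omega|)$, which is~(a).

\emph{Step 3 (its radius).} Let $D$ be the degree in~(b). By~\eqref{eq:degree}, $D\le\rho$ and $\|v\|\le D$ on $\Omega$. Suppose that $\rho\ge2D+2$. Choose $v_0$ with $\|v_0\|=\rho$ and put $g'(v)=g(v+v_0)$. The supports of $g$ and $g'$ are at distance at least two, so $\langle g,g'\rangle=\langle g,\Delta g'\rangle=0$. Since $\Delta$ commutes with translations, the nonzero function $\psi=g-g'$ satisfies $\langle\psi,\Delta\psi\rangle\le c\langle\psi,\psi\rangle$. But $\sum_v\psi(v)=0$, so~\eqref{eq:gap} gives $\dmin\le c$, a contradiction. Therefore $\rho\le2D+1$.
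\end{IEEEproof}

Part~(a) is attained at $c=1$ for every $k$. Take the simplex code with each coordinate written twice. All its nonzero words have weight $2^k$, so $G(0)=0$ and exactly $2^k-1$ coefficients are negative.

For $R\in[0,1]$, let $\gamma(R)$ be the number in $[0,\frac12]$ whose binary entropy is $R$.

\begin{corollary}[Terms and dimension]\label{cor:sphere}
Let $k\ge1$ and $1\le t<\dmin$. In every certificate for $E^\star_t(C)$, the multiplier of $W-|x|$ has at least $2^{k-1}$ terms when it is expanded in the variables $1-2x_i$. Moreover,
\[
\kappa_t(C)\ge\kappa_1(C)\ge n\,\gamma\big((k-1)/n\big).
\]
\end{corollary}
\begin{IEEEproof}
Take $c=1$ in Theorem~\ref{thm:main}(a). Since $\dmin\ge2$, at least $2^{k-1}$ coefficients are nonzero. Under the substitution in Lemma~\ref{lem:kappa} each term contributes to one coset, which proves the first claim. By~\eqref{eq:degree}, $\sum_{i\le\kappa_1(C)}\binom ni\ge2^{k-1}$, and the entropy bound on the volume of a Hamming ball gives the second.
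\end{IEEEproof}

In this basis, a counting proof that no codeword has weight one is thus at least half as long as the list of all codewords.

\subsection{Exact and Asymptotically Exact Values}\label{sec:exact}
\begin{corollary}[Random linear codes]\label{cor:random}
Fix $0<R<1$, and let $C$ be spanned by the rows of a uniformly random binary $\lfloor Rn\rfloor\times n$ matrix. With probability tending to one, $\kappa_t(C)=(\gamma(R)+o(1))\,n$ simultaneously for all $1\le t<\dmin$.
\end{corollary}
\begin{IEEEproof}
The matrix has full rank with probability tending to one, and Corollary~\ref{cor:sphere} gives the lower bound. Blinovskii~\cite{blinovskii} proved that almost all linear codes of rate $1-R$ have covering radius $(\gamma(R)+o(1))n$. Apply this to $C^\perp$ and use $\kappa_t(C)\le\rho$.
\end{IEEEproof}

\begin{proposition}[Equality]\label{prop:exact}
Let $k\ge1$ and $1\le t<\dmin$. Then $\kappa_t(C)=\rho$ if either (a)~$2^k\le\binom{\dmin-1}{t}$, or (b)~$C$ has exactly $\rho$ distinct nonzero weights.
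\end{proposition}
\begin{IEEEproof}
(a) By~\eqref{eq:Pt} and partial fractions, $1/P_t$ is a linear combination of the functions $1/(|x|-c)$ with $1\le c\le t$. Hence $\deg_C(1/P_t)\le\kappa_t(C)$. This function equals $1$ at $x=0$ and has absolute value at most $2^{-k}$ at the other $2^k-1$ codewords. All its Fourier coefficients are therefore positive, and its degree is $\rho$.

(b) Let $\pi(z)=\prod_w(z-w)$, where $w$ runs over the $\rho+1$ weights including $0$. On $C$,
\[
\frac1{|x|-1}=-\frac1{\pi(1)}\cdot\frac{\pi(|x|)-\pi(1)}{|x|-1},
\]
which is a polynomial of exact degree $\rho$ in $|x|$. Let $\|v\|=\rho$. The coefficient of $\chi_v$ in $|x|^i$ is zero for $i<\rho$. For $i=\rho$ it is $(-\frac12)^\rho$ times the number of shortest paths from $0$ to $v$, so it is nonzero.
\end{IEEEproof}

For example, the extended Golay code is self-dual, with covering radius $4$ and nonzero weights $8,12,16,24$. So $\kappa_t=4$ for $1\le t\le7$.

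\section{A Local Covering Radius for Parity-Check Matrices}\label{sec:local}
A certificate built from $H$ may be unable to reach all short words of $C^\perp$. Its degree can then be large even when $\rho$ is small. This section replaces $C^\perp$ by the part of it that narrow derivations reach.

\subsection{Narrow Derivations and Local Leaders}
For a width $\omega$, let $\D_\omega$ be the smallest set that contains $0$ and the rows of weight at most $\omega$ and satisfies
\begin{equation}
h,h'\in\D_\omega,\quad|h+h'|\le\omega\quad\Longrightarrow\quad h+h'\in\D_\omega.\label{eq:closure}
\end{equation}
These are the checks of Gaussian width at most $\omega$~\cite{bsi}. Call $F\subseteq[n]$ a \emph{local leader} if $|F+h|\ge|F|$ for all $h\in\D_{2|F|}$. The \emph{local covering radius} $r(H)$ is the largest size of a local leader. Every coset leader of $C^\perp$ is a local leader, so $r(H)\ge\rho$.

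For an encoding $E$ of $H$, let $\degg(E)$ be the least $D$ such that
\begin{equation}
E\cup\{\chi_h-1:h\in\D_D\}\label{eq:aug}
\end{equation}
has a certificate of degree at most $D$. Clearly $\degg(E)\le\degns(E)$. Put $\delta=\lfloor\dmax/2\rfloor$.

\subsection{Removing the Auxiliary Variables}
\begin{lemma}[Transfer]\label{lem:transfer}
Let $E$ be $\E{CC}{t,b}(H)$, $\E{CL}{t,b}(H)$ or $\E{PL}{t,b}(H)$, and suppose that~\eqref{eq:aug} has a certificate of degree at most $D$. Then there is $f\in\Q[x]$ with $\deg f\le\delta(D-1)$ such that, on $\{0,1\}^n$, the function $1-f\cdot(|x|-1)$ is a linear combination of binomials
\begin{equation}
\chi_S-\chi_{S'},\qquad |S|,|S'|\le\delta D,\qquad S+S'\in\{h_1,\dots,h_m\}\cup\D_D.\label{eq:binomials}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Define a substitution $\tau$ that fixes $x$, sends $y_1$, $W$ and $z_0$ to $1$, and sends $U$, the $u_j$ and the other selectors to $0$. Let $\tau(q_{j,a})$ be a polynomial in the variables of $N(j)$ that equals bit $a$ of $\frac12\sum_{i\in N(j)}x_i$ whenever the sum is even. On those points $\chi_S=\chi_{N(j)\setminus S}$ for $S\subseteq N(j)$, so it can be chosen of degree at most $\lfloor d_j/2\rfloor$. Thus $\tau$ multiplies degrees by at most $\delta$.

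Let $g$ be $L_j$ or the Boolean axiom of some $q_{j,a}$. Then $\tau(g)$ vanishes wherever check $j$ is satisfied, so $\chi_{h_j}\tau(g)=-\tau(g)$ on the cube. Its coefficients at $S$ and $S+h_j$ are therefore opposite. Hence $\tau(g)$ is a combination of binomials $\chi_S-\chi_{S+h_j}$ in which both sets have size at most $\delta\deg g$, and $\tau(a_gg)$ is a combination of binomials~\eqref{eq:binomials}. The same holds for $g=\chi_h-1$.

The generator $W-|x|$ becomes $-(|x|-1)$, and the image of its multiplier has degree at most $\delta(D-1)$. In the PL encoding, \eqref{eq:Pt} shows that $P_t$ is $|x|-1$ times a polynomial of degree $t-1$ on the cube. The resulting multiplier of $|x|-1$ has degree at most $\delta(D-t)+t-1\le\delta(D-1)$. The images of all remaining generators vanish on the cube.
\end{IEEEproof}

\subsection{A Functional from a Dirichlet Problem}
Inequality~\eqref{eq:gap} is not available for a partial coset graph. We use instead the spectral gap of the cube spanned by a local leader.

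\begin{lemma}[Subsets of a cube]\label{lem:cube}
If a nonempty set $\mathcal X\subseteq\F_2^r$ has Hamming diameter at most $r-3$, then the subgraph that it induces in the $r$-cube has largest eigenvalue less than $r-2$.
\end{lemma}
\begin{IEEEproof}
Let $g\ge0$ be an eigenvector for the largest eigenvalue $\mu$, extended by zero, and let $g'$ be its translate by the all-one vector. Their supports are at distance at least three. So $\psi=g-g'$ has sum zero and satisfies $\langle\psi,A\psi\rangle=\mu\langle\psi,\psi\rangle$, where $A$ is the adjacency matrix of the cube. The second eigenvalue of $A$ is $r-2$. Hence $\mu\le r-2$, and equality would make $\psi$ an eigenvector of $A$. That is impossible, because $\psi=0$ and $A\psi>0$ at a vertex at distance one from the support of $g$.
\end{IEEEproof}

\begin{lemma}[The functional]\label{lem:design}
Let $F$ be a local leader of size $r\ge2s+1$, where $s\ge1$. There is a linear functional $\Lambda$ on the functions of degree at most $s$ on $\{0,1\}^n$ such that $\Lambda(1)=1$ and
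\begin{enumerate}
\item[(a)] $\Lambda(\chi_S)=\Lambda(\chi_{S'})$ whenever $|S|,|S'|\le s$ and $S+S'\in\D_{2r}$;
\item[(b)] $\Lambda\big(f\cdot(|x|-1)\big)=0$ whenever $\deg f\le s-1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $\D=\D_{2r}$. For $J\subseteq F$ we have $|F+h|\le|J+h|+|F|-|J|$, so
\begin{equation}
|J+h|\ge|J|\qquad(J\subseteq F,\ h\in\D).\label{eq:leader}
\end{equation}
In particular, no nonempty subset of $F$ lies in $\D$.

\emph{Step 1 (classes).} For sets of size at most $s$, write $S\approx S'$ if $S+S'\in\D$. By~\eqref{eq:closure} this is an equivalence relation. Call a class \emph{interior} if it has a member $S$ of size at most $s-1$. For such a class put $[S]+e_i=[S+e_i]$, which does not depend on the member of size at most $s-1$ chosen.

Let $A_i$ be the $0$--$1$ matrix indexed by the interior classes in which $A_i(X,Y)=1$ means $X+e_i=Y$. It is symmetric, because the condition $S+e_i+T\in\D$ is symmetric in $S$ and $T$. It has at most one nonzero entry in each row, so its norm is at most one.

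\emph{Step 2 (the directions in $F$).} We show that $A_F=\sum_{i\in F}A_i$ has largest eigenvalue less than $r-2$. Fix $S$ with $|S|\le s-1$. Let $\mathcal X$ be the set of $J\subseteq F$ for which some $T_J$ of size at most $s-1$ satisfies $S+J+T_J\in\D$, and take $T_\emptyset=S$. Every sum formed in this step has weight at most $r+2s-2\le2r$, so~\eqref{eq:closure} applies to it. For $J,J'\in\mathcal X$ we get
\begin{equation}
J+J'+T_J+T_{J'}\in\D.\label{eq:pair}
\end{equation}
By~\eqref{eq:leader}, $|J+J'|\le|T_J+T_{J'}|\le2s-2\le r-3$. So $\mathcal X$ has diameter at most $r-3$.

Since $\D$ contains no nonempty subset of $F$, relation~\eqref{eq:pair} also gives, for $i\in F$,
\[
[T_J]=[T_{J'}]\iff J=J',\qquad [T_J]+e_i=[T_{J'}]\iff J+e_i=J'.
\]
Moreover, if $i\in F$ and $[T_J]+e_i=[T]$ with $|T|\le s-1$, then $S+(J+e_i)+T\in\D$, so $J+e_i\in\mathcal X$. Thus $J\mapsto[T_J]$ is an isomorphism from the subgraph induced by $\mathcal X$ onto a union of components of $A_F$ that contains $[S]$. As $S$ was arbitrary, Lemma~\ref{lem:cube} proves the claim.

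\emph{Step 3 (the Dirichlet problem).} By Steps~1 and~2, the nonnegative symmetric matrix $A=\sum_{i=1}^nA_i$ has spectral radius less than $(r-2)+(n-r)=n-2$. For interior $X$, let $\beta(X)$ be the number of $i$ for which $X+e_i$ is not interior. On the interior classes define the rational vector
\begin{equation}
\varphi=\big((n-2)\,\mathrm{Id}-A\big)^{-1}\beta=\sum_{a\ge0}(n-2)^{-a-1}A^a\beta,\label{eq:neumann}
\end{equation}
and put $\varphi=1$ on the other classes. Then
\begin{equation}
\sum_{i=1}^n\varphi(X+e_i)=(n-2)\,\varphi(X)\qquad\text{for interior }X.\label{eq:eigen}
\end{equation}

\emph{Step 4 (normalization).} A subset of $F$ of size $s$ is not in an interior class, by~\eqref{eq:leader}. Adding its elements one at a time shows that $(A^{s-1}\beta)([0])>0$. All terms of~\eqref{eq:neumann} are nonnegative, so $\varphi([0])>0$. Define $\Lambda(\chi_S)=\varphi([S])/\varphi([0])$ for $|S|\le s$. Then $\Lambda(1)=1$, and (a) holds by construction. Part~(b) follows from~\eqref{eq:eigen} and the identity $2\chi_S\cdot(|x|-1)=(n-2)\chi_S-\sum_i\chi_{S+e_i}$.
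\end{IEEEproof}

\subsection{Completeness of Narrow Derivations}
The next proof uses commuting multiplication maps, as in the theory of border bases~\cite{mourrain}.

\begin{lemma}[Short dual words]\label{lem:complete}
Let $r=r(H)$ and $\omega=4r+\dmax+4$. Every $h\in C^\perp$ with $|h|\le2r+1$ lies in $\D_\omega$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal B$ be the family of sets of size at most $r$. No set of size $r+1$ is a local leader. So for $T\in\mathcal B$ and $i\in[n]$ we can choose $\sigma_iT\in\mathcal B$ with $T+e_i+\sigma_iT\in\D_\omega$. Induction with~\eqref{eq:closure} gives
\begin{equation}
T+e_{i_1}+\dots+e_{i_a}+\sigma_{i_a}\cdots\sigma_{i_1}T\in\D_\omega\qquad(a\le\omega-2r).\label{eq:word}
\end{equation}
On $\mathcal B$ define an equivalence relation by $T\approx T'$ if $T+T'\in\D_\omega$. Two applications of~\eqref{eq:closure} show that $T\approx T'$ implies $\sigma_iT\approx\sigma_iT'$.

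Apply~\eqref{eq:word} to the sequences $(i,i)$ and $(i,i',i,i')$. It shows that the $\sigma_i$ act on $\mathcal B/{\approx}$ as commuting involutions, so they define an action of $\F_2^n$. Applied to the elements of $N(j)$, it shows that every row acts trivially. Hence so does $h$. Finally, apply~\eqref{eq:word} to $T=0$ and the elements of $h$. It gives $T'\in\mathcal B$ with $h+T'\in\D_\omega$ and $T'\approx0$. Thus $T'\in\D_\omega$, and $h\in\D_\omega$.
\end{IEEEproof}

\subsection{The Two-Sided Bound}
\begin{theorem}[Local covering radius]\label{thm:local}
Let problem~\eqref{eq:problem} be infeasible, and let $E$ be $\E{CC}{t,b}(H)$, $\E{CL}{t,b}(H)$ or $\E{PL}{t,b}(H)$. Then
\[
\degns(E)\ge\degg(E)\ge\frac{r(H)}{2\delta}\ge\frac{r(H)}{\dmax}.
\]
If $b=0$, then also $\degg\big(\E{CL}{t,0}(H)\big)\le4r(H)+\dmax+t+4$.
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Let $r=r(H)$, $D=\degg(E)\ge1$ and $s=\delta D$, and suppose that $r\ge2s+1$. In each binomial~\eqref{eq:binomials}, $S+S'$ is either a row of weight at most $2s$ or a member of $\D_D$, so it lies in $\D_{2r}$. The polynomial $f$ of Lemma~\ref{lem:transfer} has degree at most $s-1$. Applying the functional of Lemma~\ref{lem:design} to the identity of Lemma~\ref{lem:transfer} gives $1=0$. Hence $r\le2\delta D$.

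\emph{Upper bound.} Put $D=4r+\dmax+t+4$, and use~\eqref{eq:cert} with $\deg f_c\le\rho\le r$. By the proof of Lemma~\ref{lem:kappa}, it remains to derive $p=1-f_c\cdot(|x|-c)$ from~\eqref{eq:aug} in degree less than $D$. Modulo the Boolean axioms, $p=\sum_{|S|\le\rho+1}p_S\chi_S$. Since $p$ vanishes on $C$, its coefficients sum to zero over each coset of $C^\perp$. If $\bar S$ is a fixed leader of the coset of $S$, then
\[
p\equiv\sum_Sp_S\,(\chi_S-\chi_{\bar S})\equiv\sum_Sp_S\,\chi_{\bar S}\,(\chi_{S+\bar S}-1),
\]
where all products have degree at most $3\rho+1$. Each $S+\bar S$ is a dual word of weight at most $2r+1$, so it lies in $\D_D$ by Lemma~\ref{lem:complete}.
\end{IEEEproof}

The lower bound does not involve $t$. For bounded check degree, the degree $\degg$ needed to certify $\dmin>t$ with one counter therefore exceeds the degree needed to certify $\dmin>1$ by at most a constant factor and an additive $t$.

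\section{One-Counter Separations for LDPC and Projective-Plane Codes}\label{sec:sep}

\subsection{Codes of Positive Rate}
\begin{corollary}[The support counter suffices]\label{cor:ldpc}
Let $k\ge1$, let problem~\eqref{eq:problem} be infeasible, and let $E$ be $\E{CC}{t,b}(H)$, $\E{CL}{t,b}(H)$ or $\E{PL}{t,b}(H)$. Then
\[
\degns(E)\ge1+\frac{\kappa_1(C)}{\delta}\ge1+\frac n\delta\,\gamma\Big(\frac{k-1}n\Big).
\]
This is $\Omega(n)$ on every family with bounded check degree and rate bounded away from zero.
\end{corollary}
\begin{IEEEproof}
Infeasibility implies $\dmin\ge2$. The binomials~\eqref{eq:binomials} vanish on $C$, so the polynomial $f$ of Lemma~\ref{lem:transfer} equals $1/(|x|-1)$ there. Hence $\kappa_1(C)\le\delta(\degns(E)-1)$, and Corollary~\ref{cor:sphere} applies.
\end{IEEEproof}

No girth condition or short codeword is needed. For $(3,6)$-regular matrices the bound exceeds $0.036n$ for large $n$. At $(t,b)=(1,0)$ the general guarantee of~\cite[Sec.~VII]{akb} is about $n/52$, for two counters and under conditions on the Tanner graph. The PL case shows that the local encoding loses its bounded degree when the obstructions $x_T$ are removed.

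The other counter behaves differently.

\begin{proposition}[The syndrome counter alone]\label{prop:LC}
If problem~\eqref{eq:problem} is infeasible, then $\degns\big(\E{LC}{t,b}(H)\big)\le t+b+K+3$.
\end{proposition}
\begin{IEEEproof}
By~\cite[Sec.~III-A]{akb} there are polynomials $D_S$ of degree at most $t$, one for each $|S|\le t$, with $\sum_SD_S=1$, $D_\emptyset=P_t$ and $D_S\cdot(x_i-[i\in S])\in I_{t+1}$. The last relation uses only the Boolean axioms and the $x_T$.

Fix $S\ne\emptyset$ and put $c_j=|N(j)\cap S|$. Then $D_S\cdot(c_j-u_j-2Q_j)\in I_{t+1}$. Every Boolean zero of $c_j-u_j-2Q_j$ has $u_j=c_j\bmod2$. Lemma~\ref{lem:small} with $N=K_j+1$, multiplied by $D_S$, gives $D_S\cdot(u_j-(c_j\bmod2))\in I_{t+K+2}$. Summing over $j$ and using the counter, we obtain $D_S\,g\in I_{t+K+2}$ for $g=\sum_\ell\ell z_\ell-\Phi(S)$.

Since $\Phi(S)>b$, the polynomials $g$ and $\sum_\ell z_\ell-1$ have no common Boolean zero. Lemma~\ref{lem:small} with $p=1$ and $N=b+1$ gives $D_S\in I_{t+b+K+3}$. Summing over $S$ and adding $P_t$ completes the certificate.
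\end{IEEEproof}

\subsection{Projective Planes}\label{sec:planes}
The usual expansion argument for Gaussian width~\cite{bsi} produces local leaders regardless of the rate.

\begin{lemma}[Expansion]\label{lem:expand}
Let $\alpha>0$ and $a_0\ge1$, and suppose that every sum of $a\le a_0$ distinct rows has weight at least $\alpha a$. If $|F|\le\alpha a_0/4$ and $|F\cap N(j)|\le\alpha/2$ for all $j$, then $F$ is a local leader.
\end{lemma}
\begin{IEEEproof}
We claim that each $h\in\D_{2|F|}$ is a sum of at most $|h|/\alpha$ distinct rows. This holds for $0$ and for the rows. If it holds for $h$ and $h'$, then each is a sum of at most $2|F|/\alpha\le a_0/2$ rows. So $h+h'$ is a sum of at most $a_0$ distinct rows, and the hypothesis bounds their number by $|h+h'|/\alpha$. The claim gives $|F\cap h|\le|h|/2$, that is, $|F+h|\ge|F|$.
\end{IEEEproof}

\begin{theorem}[Projective planes]\label{thm:planes}
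Let $H$ be the line--point incidence matrix of a projective plane of order $\nu$, so that $n=\nu^2+\nu+1$. Let $E$ be $\E{CC}{1,0}(H)$, $\E{CL}{1,0}(H)$ or $\E{PL}{1,0}(H)$. Then
\[
\frac{\lfloor\nu/4\rfloor^2}{\nu+1}\le\degns(E)\le(\nu+1)(K+3).
\]
For the planes $\mathrm{PG}(2,2^s)$ the lower bound improves to $(1-o(1))\,\nu$ as $s\to\infty$.
\end{theorem}
\begin{IEEEproof}
The problem is infeasible because no column is zero.

\emph{Lower bounds.} Among $a$ distinct lines, each has at least $\nu+2-a$ points on none of the others. So Lemma~\ref{lem:expand} applies with $\alpha=a_0=\nu/2$. Choose $\lfloor\nu/4\rfloor$ lines through a point $p$, and let $F$ consist of $\lfloor\nu/4\rfloor$ points other than $p$ on each. Every line, whether or not it contains $p$, meets $F$ in at most $\nu/4$ points. Hence $r(H)\ge\lfloor\nu/4\rfloor^2$, and Theorem~\ref{thm:local} applies with $\dmax=\nu+1$.

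For $\mathrm{PG}(2,2^s)$ the binary rank of $H$ is $3^s+1$~\cite{mm}, so the rate tends to one. Corollary~\ref{cor:ldpc} with $\delta=\nu/2$ gives the improved bound.

\emph{Upper bound.} In all three encodings, $|x|-1$ and $\sum_ju_j$ lie in $I_1$. Put $\lambda_j=u_j+2Q_j$ and $D=(\nu+1)(K+3)$. Fix a line $j$, a point $p\in N(j)$ and a second line $j'$ through $p$. The lines through $p$ cover every other point once, so
\[
g=\sum_{l\ni p}\lambda_l-\nu x_p-1=(|x|-1)-\sum_{l\ni p}L_l\in I_1.
\]
The polynomials $g$, $L_j$ and $L_{j'}$ involve $(\nu+1)(K+1)+2\nu+1=D-1$ Boolean variables.

Consider a common Boolean zero of these three. If $x_p=0$, then $\lambda_j\le1$ and so $Q_j=0$. If $x_p=1$, then $\lambda_{j'}\ge1$ and so $\lambda_j\le\nu$. In both cases $\sum_{i\in N(j)}(1-x_i)=\nu+1-\lambda_j\ne0$. Let $\psi_j$ be the multilinear polynomial in $u_j$ and the $q_{j,a}$ that equals $Q_j/(\nu+1-\lambda_j)$ where this is defined, and $0$ elsewhere. Both
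\[
(1-x_p)\,\psi_j\qquad\text{and}\qquad Q_j-\psi_j\sum_{i\in N(j)}(1-x_i)
\]
vanish at all these zeros, so they lie in $I_D$ by Lemma~\ref{lem:small}. Summing the first over $p\in N(j)$ and adding the second gives $Q_j\in I_D$. Finally,
\[
\nu+1=\sum_jL_j+\sum_ju_j+2\sum_jQ_j-(\nu+1)(|x|-1)\in I_D.
\]
\end{IEEEproof}

The planting theorem of~\cite[Sec.~IV]{akb} gives the bound $M+1$ from $M$ sets of columns such that no check meets two of them. In a plane this forces $M=1$. The true degree thus exceeds the planted bound by a factor $\Omega(\sqrt n)$. Table~\ref{tab:summary} collects the results of this section.

\begin{table}[t]
\caption{Nullstellensatz degree of the five encodings on infeasible instances}\label{tab:summary}
\centering\scriptsize\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{5.2cm}lll}
\hline
Family & CC, CL and PL & LC & LL~\cite{akb}\\ \hline
Any matrix with $\dmax\ge2$ & $\ge r(H)/\dmax$ & $\le t+b+K+3$ & $\le t+b+K+1$\\
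Positive rate, bounded $\dmax$, fixed $(t,b)$ & $\Omega(n)$ & $O(1)$ & $O(1)$\\
Projective planes, $(t,b)=(1,0)$ & $\Omega(\sqrt n)$, $O(\sqrt n\log n)$ & $O(\log n)$ & $O(\log n)$\\ \hline
\end{tabular}
\end{table}

\section{Discussion and Open Problems}\label{sec:disc}
\emph{Why the cycle is easy.} The incidence matrix of a cycle defines the repetition code. Its dual has covering radius one, and every dual word of weight two has Gaussian width two. This is consistent with the constant one-counter degree found in~\cite{akb}. By Corollary~\ref{cor:ldpc}, constant degree with a support counter and bounded check degree is possible only when $k=O(\log n)$.

\emph{The check degree.} The quotient bits of a long check are functions of high degree in $x$, and certificates can exploit them. On projective planes $r(H)=\Theta(n)$, while the degree is $O(Kn/\dmax)$. So the division by $\dmax$ in Theorem~\ref{thm:local} is necessary, up to a logarithmic factor.

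\emph{Open problems.}
\begin{enumerate}
\item Is the factor two in Theorem~\ref{thm:main}(b) needed, or is $\kappa_1(C)\ge\rho-O(1)$ for every code with $\dmin\ge2$?
\item How large can $\degns(\E{CL}{t,0}(H))$ be in terms of $r(H)$ when derived checks are not supplied?
\item Does the lower bound of Theorem~\ref{thm:local} hold in polynomial calculus?
\item Does $1/(|x|-c)$ have degree $\Omega(\rho)$ when $c>\dmin$ is not the weight of a codeword?
\item Is the logarithm in the upper bound of Theorem~\ref{thm:planes} needed?
\end{enumerate}

\section{Conclusion}
Once all identities on a binary linear code are granted, the degree of the counting multiplier is the covering radius of the dual code, within a factor of two. A local version of this radius, divided by the check degree, bounds the degree from below for a given parity-check matrix. As a result, a single support counter forces linear degree on all families of positive rate and bounded check degree, and degree $\sqrt n$, up to a logarithmic factor, for excluding weight one on projective planes.

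\end{document}
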